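# One gradient at a time — sharp asymptotic gap constants for deterministic methods on regularized C¹ monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone inclusions and convex-concave minimax problems with nonsmooth regularizers, Tseng's *Forward-Backward-Forward (FBF)* method and its variant with a recycled gradient both guarantee a restricted gap of about $LD^2/N$ after $N$ gradient evaluations. We ask how far the constant $1$ can be lowered. In dimension proportional to $N$, no deterministic method has an asymptotic constant below $3\sqrt3/8$ for inclusions or below $1/2$ for minimax problems. A safeguarded FBF scheme with finite memory comes arbitrarily close to both values, for any closed convex regularizer, if a solution exists and the operator is continuously differentiable. The guarantee is uniform over problems whose Jacobians share a modulus of continuity and which have a solution within distance $D$, so the two constants are exact for these classes. Without differentiability, an explicit scheme attains $\sqrt7/3$ for every $N$.

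## 1 Introduction

Böhm, Sedlmayer, Csetnek and Boţ [1] analyze two methods for regularized minimax problems through one scheme. The first is FBF [2], which spends two gradients on a step of size $1/L$. The second, FBFp, reuses the previous gradient and spends one on a step of size $1/(2L)$. They conclude that recycling brings "no clear net gain".

Their scheme leaves a choice open, namely the prediction of the next gradient that enters the proximal step. We ask how long a step the best prediction allows, and whether any other method can get more out of a gradient.

**Contribution.** We first show that a net gain exists under exactly the assumptions of [1]. A short, explicit recycling rule keeps their deterministic bound at the step size $3/(2\sqrt7L)\approx0.567/L$.

For solvable problems with a continuously differentiable operator we then find the largest possible gain. With one gradient per step and a bounded number of additional evaluations, every step size below $4/(3\sqrt3L)\approx0.770/L$ is possible for inclusions. For minimax problems every step size below $1/L$ is possible, so the second gradient of FBF can asymptotically be saved entirely. Lower bounds for all deterministic methods show that neither threshold can be raised in a dimension-free guarantee.

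**Organization.** Section 2 fixes the setting and reviews earlier work. Section 3 contains the methods and the theorems. All proofs are in the appendix.

## 2 Gradient evaluations in monotone inclusions

### 2.1 Two problem classes

We consider

$$0\in F(w)+\partial r(w),\tag{1}$$

where $F:\mathbb R^m\to\mathbb R^m$ is monotone and $L$-Lipschitz, and $r$ is proper, convex and lower semicontinuous. A special case is the minimax problem

$$\min_x\max_y\ \Psi(x,y):=f(x)+\Phi(x,y)-h(y),\tag{2}$$

with $\Phi$ convex-concave, $F=(\nabla_x\Phi,-\nabla_y\Phi)$ and $r(x,y)=f(x)+h(y)$. One *evaluation* returns the whole vector $F(w)$ at one point $w$.

### 2.2 Methods and their step sizes

The scheme of [1] reads

$$\left\lfloor\begin{array}{l}w_k=\operatorname{prox}_{\alpha r}(z_k-\alpha F(\diamondsuit_k))\\ z_{k+1}=w_k+\alpha(F(\diamondsuit_k)-F(w_k)).\end{array}\right.\tag{3}$$

The choice $\diamondsuit_k=z_k$ gives FBF. The choice $\diamondsuit_k=w_{k-1}$ gives FBFp, which is the forward-reflected-backward method of [3]. At the step sizes above, the average of $K$ iterates has gap at most $D^2/(2\alpha K)$ [1, Theorem 3.1].

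Mirror Prox [4] has the same constant per evaluation, and we know of no smaller one for (1) or for general couplings in (2). Shehu [5] showed that the step size bound of FBFp is sharp when $\partial r$ is replaced by a general maximal monotone operator.

### 2.3 Lower bounds and related ideas

The order $1/N$ is optimal by results of Nemirovsky [6] and of Ouyang and Xu [7]. We use their technique of rotating an instance away from the queries.

The closest work is by Shugart and Altschuler [8]. They study Krylov methods for unconstrained quadratic problems, measured by the gradient norm or, under strong monotonicity, by the distance to the solution. They obtain the number $4/(3\sqrt3)$ from the conformal map of a half disc, and show that treating the two players differently is faster. Both insights are theirs. Our concern is the gap function, with regularizers and nonlinear operators, where iterates are no longer matrix polynomials.

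Several other ingredients are borrowed. Conformal maps are a classical way to design linear iterations [9] and were applied to games in [10]. Alternating proximal steps appear in [11, 12]. Our safeguard is a cumulative form of the relative error test of [13]. Frequency-domain certificates are used in [14], and monotonicity between consecutive iterates is used in [15].

## 3 Main results

### 3.1 Measure of optimality

For a compact set $B$ and a point $w$, written $w=(u,v)$ in the minimax case, we use the restricted gap of [1]:

$$G_B(w):=\begin{cases}\sup_{(x,y)\in B}\Psi(u,y)-\Psi(x,v)&\text{for problem (2)},\\ \sup_{z\in B}\langle F(z),w-z\rangle+r(w)-r(z)&\text{otherwise.}\end{cases}$$

Throughout, $B$ lies within distance $D$ of the starting point $z_0$. This includes the setting of [1], where $z_0\in B$ and $D$ is the diameter of $B$.

### 3.2 Methods

Our scheme has $q\in\{1,2\}$ blocks. For $q=1$ let $\Pi_k$ be the identity. The case $q=2$ is reserved for problem (2). There $\Pi_k$ projects onto the $x$-space for even $k$ and onto the $y$-space for odd $k$. We write

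$$d_k:=w_k-w_{k-1},\qquad g_k:=F(w_k)-F(w_{k-1}).$$

**Algorithm 3.1 (FBF with memory).** Fix $\alpha>0$, $s\ge q$ and real numbers $b_1,\dots,b_s,c_1,\dots,c_s$ with $b_j=j$ for $j\le q$ and $c_q>-1$. Put $\gamma=q\alpha/(1+c_q)$. Given $z_0$, $w_{-1}$ and $a_{-1}\in\partial r(w_{-1})$, set $w_k=w_{-1}$ for $k<0$ and iterate for $k\ge0$

$$\left\lfloor\begin{array}{l}
p_k=q\alpha F(w_{k-1})+\sum_{j>q}(c_jd_{k+q-j}-\alpha b_jg_{k+q-j})\\
u_k=w_{k-1}+(z_k-w_{k-1}-p_k)/(1+c_q)\\
w_k=w_{k-1}+\Pi_k(\operatorname{prox}_{\gamma r}(u_k)-w_{k-1})\\
a_k=a_{k-1}+\Pi_k((u_k-w_k)/\gamma-a_{k-1})\\
z_{k+1}=z_k-\alpha(F(w_k)+a_k).
\end{array}\right.$$

Each iteration needs one evaluation and one proximal step. For $q=2$ that step involves only one player. For $q=1$ the vector $a_{-1}$ is not needed and $w_{-1}$ may be any point. The choice $q=s=1$, $c_1=0$ is FBFp.

To reach the longest steps we add a computable test.

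**Algorithm 3.2 (safeguarded FBF with memory).** Fix in addition $\varepsilon>0$ and $\Gamma\ge1$. Starting from $z_0$, repeat the following cycle, with indices restarting in each phase.

(a) Take FBF steps of size $1/(2L)$, and put $\rho_k=\|z_k-w_k\|$. Stop after the first step with $2\Gamma\rho_k^2\le\sum_{j\le k}\rho_j^2$, and call this last value $\rho$.

(b) Run Algorithm 3.1 from the current $z$. Let $w_{-1}$ and $a_{-1}$ be the point and the subgradient produced by the last proximal step of (a). Accept iteration $K$ if

$$T_K:=\sum_{k=0}^K\big(\|z_k-w_k\|^2-\|z_{k+1}-w_k\|^2\big)\ \ge\ \varepsilon\sum_{k=0}^K\|d_k\|^2-\Gamma\rho^2.\tag{4}$$

At the first violation, discard iteration $K$ and return to (a) from $z_K$.

After $N$ evaluations, the output $\bar w_N$ is the average of the points $w_k$ from all completed FBF steps and all accepted iterations, weighted by their step sizes.

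### 3.3 Convergence

The first statement needs neither differentiability nor the safeguard.

**Theorem 3.1 (Lipschitz operators).** *Run Algorithm 3.1 with $q=1$, $w_{-1}=z_0$ and*

$$\alpha=\frac3{2\sqrt7L},\qquad(b_1,b_2,b_3)=\Big(1,\frac19,0\Big),\qquad(c_1,c_2,c_3)=\frac{(13,11,7)}{126}.$$

*For every $N\ge1$, the average $\bar w_N=\frac1N\sum_{k<N}w_k$ costs $N$ evaluations and satisfies*

$$G_B(\bar w_N)\le\frac{D^2}{2\alpha N}=\frac{\sqrt7}3\,\frac{LD^2}N.$$

The thresholds for continuously differentiable operators are

$$\tau_1:=\frac4{3\sqrt3},\qquad\tau_2:=1.$$

**Theorem 3.2 (C¹ operators).** *Let $F$ be continuously differentiable and let (1) have a solution. Consider*

*(i) problem (1), with $q=1$ and $0<\alpha<\tau_1/L$, or*

*(ii) problem (2), with $q=2$ and $0<\alpha<\tau_2/L$.*

*There are parameters, depending only on $q$ and $\alpha L$, for which Algorithm 3.2 satisfies*

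$$G_B(\bar w_N)\le\frac{D^2}{2\alpha(N-N_0)}\qquad\text{for all }N>N_0,$$

*where $N_0<\infty$ does not depend on $N$ or $B$.*

Appendix B bounds $N_0$ independently of the dimension. For example, if $F'$ is $M$-Lipschitz and a solution lies at distance $R$ from $z_0$, then $N_0=\mathcal O(1+M^2R^2/L^2)$ for fixed $\alpha L$. The method does not need to know $M$, $R$ or $N$.

### 3.4 Lower bounds

A *deterministic method* knows $L$, $r$, $B$ and $z_0$. It evaluates $F$ at $N$ adaptively chosen points and returns an arbitrary point $w$. Operations with $r$ are free, and no span condition is imposed.

**Theorem 3.3 (lower bounds).** *There is an absolute constant $C_0$ such that, for all $L,D>0$, all $N\ge1$ and every deterministic method, there exists*

*(i) an inclusion (1) with affine $F$ and*

$$G_B(w)\ge\Big(\frac{3\sqrt3}8-\frac{C_0}{\sqrt N}\Big)\frac{LD^2}N,$$

*or, if the method is designed for minimax problems,*

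*(ii) a problem (2) with biaffine $\Phi$ and*

$$G_B(w)\ge\frac{LD^2}{2(N+1)}.$$

*In both cases the dimension is $\mathcal O(N)$, the set $B$ is convex and contains $z_0$ and a solution, and $r$ is the indicator of $B$.*

Each bound is witnessed by a single point $z$ with $\|z-z_0\|=D$. Hence the same output also has this gap on the segment $[z_0,z]$, whose diameter is $D$.

**Corollary 3.4 (exact constants).** *Fix $L,D>0$ and a function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$. Consider the problems, in all dimensions, that have a solution within distance $D$ of $z_0$ and a differentiable operator with $\|F'(w)-F'(w')\|\le\omega(\|w-w'\|)$. Let $V_N$ be the infimum, over deterministic methods with $N$ evaluations, of the worst-case gap. Then*

$$\lim_{N\to\infty}\frac{NV_N}{LD^2}=\begin{cases}3\sqrt3/8&\text{for inclusions (1)},\\ 1/2&\text{for minimax problems (2)}.\end{cases}$$

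## 4 Conclusion

Recycling gradients gives a net gain. For operators with a common modulus of continuity of the Jacobian, the best deterministic methods improve the bound of [1] by an asymptotic factor of exactly $8/(3\sqrt3)$ for inclusions and exactly $2$ for minimax problems.

Without a common modulus we only locate the constants in $[3\sqrt3/8,\sqrt7/3]$ and $[1/2,\sqrt7/3]$. Randomized methods and noisy gradients are not covered. The memory length and $N_0$ may be large near the thresholds, and we make no claim about practical performance.

## A About the coefficients

Let $H=\{\lambda\in\mathbb C:|\lambda|\le1,\ \operatorname{Re}\lambda\ge0\}$. This half disc contains the numerical range of every monotone matrix of norm at most $1$. The symbol $\int$ denotes the mean over the unit circle.

**Lemma A.1.** *There is a conformal map $\psi(\zeta)=\sum_{j\ge-1}\psi_j\zeta^j$, with real coefficients, from the open unit disc onto $(\mathbb C\cup\{\infty\})\setminus H$ with the following properties.*

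*(i) It extends continuously to the circle, which it maps into $H$, and holomorphically across $1$. Its only zero in the closed disc is $1$, and $\psi'(1)=1/\tau_1$.*

*(ii) The functions $P=-\psi/(\zeta\psi')$ and $Q=1/(\zeta\psi')$ are holomorphic in the disc and near $1$. They satisfy*

$$P(1)=0,\quad P'(1)=-1,\quad Q(0)=0,\quad Q(1)=\tau_1,\quad Q'(1)=0,$$

*and $\operatorname{Re}(P+\lambda Q)\ge0$ in the disc for all $\lambda\in H$.*

*Proof.* The map $\lambda\mapsto(1+i\lambda)/(1-i\lambda)$ sends the complement of $H$ onto the sector with arguments in $(-3\pi/2,0)$. Its power $Y(\lambda)$ with exponent $2/3$ maps onto the lower half plane, and $Y(\infty)=\upsilon:=e^{-2\pi i/3}$. Define $\psi$ as the inverse of

$$\zeta(\lambda)=\frac{1-\bar\upsilon}{1-\upsilon}\cdot\frac{Y(\lambda)-\upsilon}{Y(\lambda)-\bar\upsilon}.$$

This map is a homeomorphism between the closures and is holomorphic across $0$, with $\zeta(0)=1$ and

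$$\zeta'(0)=\frac{\upsilon-\bar\upsilon}3\cdot\frac{4i}3=\tau_1.$$

The conditions $\psi(0)=\infty$ and $\psi(1)=0$ determine $\psi$, so the symmetry of $H$ makes its coefficients real. This proves (i).

In (ii), holomorphy and all values except $Q'(1)$ follow directly. On the circle near $1$, $\psi$ is imaginary and hence $Q$ is real. Thus $Q'(1)$ is both imaginary and real, so it vanishes.

Finally, let $\lambda\in H$ and $t\ge0$. By convexity, $\lambda+e^t(\psi-\lambda)$ omits $H$. Therefore $\psi^{-1}(\lambda+e^t(\psi(\zeta)-\lambda))$ is a self-map of the disc fixing $0$. By Schwarz's lemma its modulus is at most $|\zeta|$, with equality at $t=0$. Differentiating at $t=0$ gives $\operatorname{Re}\frac{\psi-\lambda}{\zeta\psi'}\le0$. ∎

Write $b(\zeta)=\sum_{j\ge1}b_j\zeta^j$ and $c(\zeta)=\sum_{j\ge1}c_j\zeta^j$. On the circle define

$$\tilde b=\begin{cases}b&\text{if }q=1,\\ \operatorname{Re}b_{\rm even}+i\operatorname{Im}b_{\rm odd}&\text{if }q=2,\end{cases}\qquad X=|1-\zeta^q|^2,\qquad\kappa_\mu=\frac{q\mu}{1+\mu X},$$

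where $b_{\rm even}$ and $b_{\rm odd}$ collect the even and the odd powers of $b$.

**Lemma A.2.** *Let $0<\alpha<\tau_q$. There are coefficients as in Algorithm 3.1 and numbers $\varepsilon,\mu_0>0$ such that*

$$\tfrac12-\operatorname{Re}c+\alpha\operatorname{Re}\big((\tilde b+\kappa_\mu)\lambda\big)\ge\varepsilon\qquad\text{for }|\zeta|=1,\ \lambda\in H,\ \mu\ge\mu_0.\tag{5}$$

*Proof.* Put $\sigma_\mu=\max_{\lambda\in H}[-\operatorname{Re}((\tilde b+\kappa_\mu)\lambda)]$. This function is continuous, invariant under conjugation of $\zeta$, and nonincreasing in $\mu$. Moreover $0\le\sigma_\mu\le|\tilde b|$.

It suffices to find $\mu_0$ and a function $b$, holomorphic near the closed disc, with real coefficients and $b_j=j$ for $0\le j\le q$, such that

$$\alpha\int\sigma_{\mu_0}<\tfrac12.\tag{6}$$

Indeed, (6) persists when $b$ is replaced by a long Taylor polynomial. Approximating $\sigma_{\mu_0}$ uniformly by cosine polynomials then gives a real polynomial $c$ with $c(0)=0$ and $\frac12-\operatorname{Re}c\ge\alpha\sigma_{\mu_0}+\varepsilon$ for some $\varepsilon>0$. This is (5). In addition,

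$$1+c_q=2\int(\tfrac12-\operatorname{Re}c)(1-\operatorname{Re}\zeta^q)>0.$$

We construct $b$ from a small parameter $\delta\in(0,\frac12)$.

*Case $q=1$.* The map $\varphi(\zeta)=\zeta(1-\delta+\delta\zeta)$ fixes $0$ and $1$, and sends every point of the closed disc other than $1$ into the open disc. By Lemma A.1,

$$b(\zeta)=\frac{\zeta}{(1-\zeta)^2}\Big(1-\frac{Q(\varphi(\zeta))}{\tau_1}\Big)$$

is holomorphic near the closed disc, and $b_1=1$. On the circle $\zeta/(1-\zeta)^2=-1/X$, so $b+1/X=Q(\varphi)/(\tau_1X)$. Hence, for $\zeta\ne1$,

$$\lim_{\mu\to\infty}\sigma_\mu\le\frac{\operatorname{Re}P(\varphi)}{\tau_1X}.$$

Write $P(\varphi)=(1+\delta)(1-\zeta)+(1-\zeta)^2P_2$ with $P_2$ holomorphic near the closed disc. Then $\operatorname{Re}P(\varphi)/X=\frac{1+\delta}2-\operatorname{Re}(\zeta P_2)$, which has mean $\frac{1+\delta}2$. Dominated convergence gives $\lim_\mu\int\sigma_\mu\le(1+\delta)/(2\tau_1)$. So (6) holds for small $\delta$ and large $\mu_0$.

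*Case $q=2$.* Put $\vartheta=1-\delta$, $\mu_0=2/\delta^2$ and

$$b(\zeta)=\frac{\zeta}{1+\vartheta\zeta^2}+\frac{2\zeta^2}{(1-\vartheta\zeta^2)^2}.$$

We have $\sigma_{\mu_0}\le|\operatorname{Im}b_{\rm odd}|+(\operatorname{Re}b_{\rm even}+\kappa_{\mu_0})_-$, where $(\cdot)_-$ is the negative part. For the first term,

$$\int|\operatorname{Im}b_{\rm odd}|=\int\frac{\delta\,|\operatorname{Im}\zeta|}{|1+\vartheta\zeta^2|^2}\le\frac\delta{1-\vartheta^2}=\frac1{2-\delta}.$$

For the second, $|1-\vartheta\zeta^2|^2=\delta^2+\vartheta X$ gives

$$\operatorname{Re}b_{\rm even}+\kappa_{\mu_0}\ge\frac2{\delta^2/2+X}-\frac2{\delta^2+\vartheta X}=\frac{\delta(\delta-2X)}{(\delta^2/2+X)(\delta^2+\vartheta X)}.$$

The negative part vanishes for $X\le\delta/2$ and is otherwise at most $2\delta/(\vartheta X)\le8$. By dominated convergence its mean tends to $0$ with $\delta$. Thus $\limsup_{\delta\to0}\int\sigma_{\mu_0}\le\frac12$, and (6) follows from $\alpha<1$. ∎

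## B Refined theorem

We prove Theorem 3.2 in the following quantitative form.

**Theorem B.1.** *In the setting of Theorem 3.2 there are $C,\theta>0$, depending only on $q$ and $\alpha L$, with the following property. Let $w^*$ be a solution and $R=\|z_0-w^*\|$. Suppose that $\eta>0$ satisfies*

$$\|F'(w)-F'(w')\|\le\theta L$$

*whenever $w,w'$ lie within distance $CR$ of $w^*$ and $\|w-w'\|\le\eta$. Then one can take $N_0=C(1+R^2/\eta^2)$.*

Such an $\eta$ always exists, because $F'$ is uniformly continuous on compact sets.

## C Proofs

### C.1 Preparations

Replacing $(F,r,\alpha)$ by $(F/L,r/L,\alpha L)$, we assume $L=1$. In particular $\|g_k\|\le\|d_k\|$. The letter $C$ denotes constants that depend only on the parameters of the algorithms.

**Lemma C.1** (compare [1, Lemma D.1]). *Let $v_i\in F(w_i)+\partial r(w_i)$ and $\alpha_i>0$, and let $\bar w$ be the average of the $w_i$ with weights $\alpha_i$. Then*

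$$G_B(\bar w)\le\sup_{z\in B}\frac{\sum_i\alpha_i\langle v_i,w_i-z\rangle}{\sum_i\alpha_i}.$$

*Proof.* We have $\langle v_i,w_i-z\rangle\ge\langle F(w_i),w_i-z\rangle+r(w_i)-r(z)$. By monotonicity of $F$, or by convexity-concavity of $\Phi$, the right side dominates the expression under the supremum in $G_B(w_i)$. That expression is convex in $w_i$. ∎

Algorithm 3.1 maintains $a_k\in\partial r(w_k)$. For $q=2$ this uses that $r$ is separable.

**Notation.** Put

$$v_k=F(w_k)+a_k,\qquad t_k=z_k-w_{k-1},\qquad e_k=\Pi_k\sum_{j=1}^s(c_jd_{k-j}-\alpha b_jg_{k-j}).$$

The last line of the algorithm becomes

$$t_{k+1}=t_k-d_k-\alpha v_k.\tag{7}$$

**Lemma C.2.** *For $k\ge q$ we have $\Pi_kt_k=e_k$. If $a_{-1}\in\partial r(w_{-1})$ and $\|t_0\|,\|v_{-1}\|\le3\rho$, then for all $k\ge0$*

$$\|t_k\|\le C\Big(\rho+\sum_{j=1}^{s+1}\|d_{k-j}\|\Big),\qquad\|d_k\|\le C\Big(\rho+\max_{j<k}\|d_j\|\Big).\tag{8}$$

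*Proof.* The $\Pi_k$-components of $w$ and $a$ are the same at the indices $k,\dots,k+q-1$. Summing (7) therefore gives, for $k\ge0$,

$$-q\alpha\Pi_ka_k=d_k+\Pi_k(t_{k+q}-t_k)+\alpha\Pi_k\sum_{i=0}^{q-1}F(w_{k+i}).\tag{9}$$

The updates give $q\alpha\Pi_ka_k=\Pi_k(t_k-p_k)-(1+c_q)d_k$. Hence

$$\Pi_kt_{k+q}=c_qd_k+\Pi_k\Big(p_k-\alpha\sum_{i=0}^{q-1}F(w_{k+i})\Big).$$

The right side equals $e_{k+q}$, because $\sum_{i<q}F(w_{k+i})-qF(w_{k-1})=\sum_{j=1}^qj\,g_{k+q-j}$, and because $\Pi_kd_{k+1}=0$ when $q=2$.

For $q=1$ the bound on $t_k$ follows. For $q=2$ we also use $\Pi_1t_1=\Pi_1(t_0-\alpha v_{-1}-\alpha g_0)$ and

$$2\Pi_kt_{k+1}=\Pi_kt_k-d_k+(e_{k+2}+\alpha\Pi_kg_{k+1}).$$

The latter follows by subtracting (7) at $k$ and $k+1$. Since $b_1=1$, the bracket involves only increments of index at most $k$. This proves the first bound in (8).

For the second, $w_{k-1}=\operatorname{prox}_{\gamma r}(w_{k-1}+\gamma a_{k-1})$ and nonexpansiveness give

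$$(1+c_q)\|d_k\|\le\Big\|t_k-q\alpha v_{k-1}-\sum_{j>q}(c_jd_{k+q-j}-\alpha b_jg_{k+q-j})\Big\|.$$

For $k\ge1$, bound $v_{k-1}$ by (7) and the first estimate. For $k=0$, use the hypothesis. ∎

### C.2 A unified decrease result

Call a finitely supported sequence $d=(d_k)_{k\in\mathbb Z}$ *admissible* if $\Pi_kd_k=d_k$ for all $k$. Write $\|d\|^2=\sum_k\|d_k\|^2$ and $(\Delta d)_k=d_k-d_{k-q}$. For admissible $d$ and finitely supported $g$, define $e_k$ as above and set

$$\mathcal E(d,g)=\sum_k\Big(\tfrac12\|d_k\|^2-\langle e_k,d_k\rangle\Big),$$

$$\mathcal G(d,g)=\mathcal E(\Delta d,\Delta g)+\alpha\sum_k\sum_{|i|<q}(q-|i|)\langle g_{k+i},d_k\rangle.$$

The form $\mathcal E$ describes the decrease in (4), up to boundary terms. The form $\mathcal G$ will be controlled by the monotonicity of $\partial r$.

**Proposition C.3.** *Let $F$ be continuously differentiable, and take the coefficients and $\varepsilon$ from Lemma A.2. There are $\Lambda\in\mathbb N$, $\theta>0$ and $\Gamma\ge1$, depending only on $q$ and $\alpha$, with the following property.*

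*Run Algorithm 3.1 with $a_{-1}\in\partial r(w_{-1})$ and $\|t_0\|,\|v_{-1}\|\le3\rho$. Suppose that for each set $I$ of $\Lambda$ consecutive integers there is a value $J_I$ of $F'$ with*

$$\|g_k-J_Id_k\|\le\theta\|d_k\|\qquad\text{for }k\in I\cap[0,K].\tag{10}$$

*Then (4) holds at $K$.*

*Proof.* Let $\mu\ge\mu_0$. Its value is fixed in Step 4.

*Step 1: a constant Jacobian.* Let $J$ be a value of $F'$ and let $d$ be any admissible sequence. Put $\hat d(\zeta)=\sum_kd_k\zeta^k$. On the circle, $\hat d^*J\hat d=\lambda|\hat d|^2$ for some $\lambda=\lambda(\zeta)\in H$. The symmetric part of $J$ contributes $\operatorname{Re}\lambda$, and the skew part contributes $i\operatorname{Im}\lambda$.

For $q=2$, symmetry of the Hessian of $\Phi$ shows that the symmetric part preserves each player's space and the skew part exchanges them. So in $\langle Jd_{k-j},d_k\rangle$ only the symmetric part acts for even $j$, and only the skew part for odd $j$.

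For both values of $q$, Parseval's identity now gives

$$\mathcal E(d,Jd)=\int\Big(\tfrac12-\operatorname{Re}c+\alpha\operatorname{Re}(\tilde b\lambda)\Big)|\hat d|^2.$$

Replacing $d$ by $\Delta d$ multiplies the integrand by $X$. The last term of $\mathcal G(d,Jd)$ equals $q\alpha\int\operatorname{Re}\lambda\,|\hat d|^2$, since for $q=2$ the contributions of $i=\pm1$ cancel. By (5),

$$(\mathcal E+\mu\mathcal G)(d,Jd)\ge\varepsilon\int(1+\mu X)|\hat d|^2=\varepsilon\|d\|^2+\varepsilon\mu\|\Delta d\|^2.\tag{11}$$

*Step 2: localization.* From now on, $d$ and $g$ are the increments of the run, set to zero after index $K$. On admissible sequences we can write

$$\mathcal Q(d,g):=(\mathcal E+\mu\mathcal G)(d,g)-\varepsilon\mu\|\Delta d\|^2=\sum_{k,l}\langle\beta_{k-l}d_l+\beta'_{k-l}g_l,d_k\rangle$$

with finitely many nonzero scalars $\beta_j,\beta'_j$. Let $W=\sum_j(1+|j|)(|\beta_j|+|\beta'_j|)$. Choose $\Lambda\ge4W/\varepsilon$ and $\theta=\varepsilon/(4W)$.

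Let $d^I,g^I$ be the restrictions to $I$, extended by zero. A pair $k,l$ lies in $(\Lambda-|k-l|)_+$ of the sets $I$, so

$$\Big|\mathcal Q(d,g)-\frac1\Lambda\sum_I\mathcal Q(d^I,g^I)\Big|\le\frac W\Lambda\|d\|^2.$$

By (10) and (11), $\mathcal Q(d^I,g^I)\ge(\varepsilon-W\theta)\|d^I\|^2$. Since $\sum_I\|d^I\|^2=\Lambda\|d\|^2$, we obtain

$$(\mathcal E+\mu\mathcal G)(d,g)\ge\tfrac\varepsilon2\|d\|^2+\varepsilon\mu\|\Delta d\|^2.\tag{12}$$

*Step 3: the regularizer.* Summation by parts gives $\mathcal G(d,g)=\sum_{k=0}^K\langle\nu_k,d_k\rangle$, where

$$\nu_k=d_k-d_{k-q}+e_{k+q}-2e_k+e_{k-q}+\alpha\Pi_k\sum_{|i|<q}(q-|i|)g_{k+i}.$$

For $q=2$ the two occurrences of $g_{k+1}$ cancel and $\Pi_kd_{k+1}=0$. Thus $\nu_k$ involves only increments of index at most $k$, and the truncation does not change it for $k\le K$.

For $2q\le k\le K$, subtracting (9) at $k$ and $k-q$ gives $\nu_k=-q\alpha(a_k-a_{k-1})$. Monotonicity of $\partial r$ yields $\langle\nu_k,d_k\rangle\le0$. For $k<2q$, (8) bounds $d_k$, $t_k$, $e_k$ and $\nu_k$ by $C\rho$. Hence

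$$\mathcal G(d,g)\le C\rho^2.\tag{13}$$

*Step 4: the boundary terms.* We have $z_k-w_k=t_k-d_k$ and $z_{k+1}-w_k=t_{k+1}$. By Lemma C.2,

$$T_K=\|t_0\|^2-\|t_{K+1}\|^2+\sum_{k=0}^K\big(\|d_k\|^2-2\langle t_k,d_k\rangle\big)\ge2\mathcal E(d,g)-\|t_{K+1}\|^2-C\rho^2.$$

Because $d$ vanishes after $K$, each of $d_{K-s},\dots,d_K$ is a sum of at most $s+1$ entries of $-\Delta d$. So (8) gives

$$\|t_{K+1}\|^2\le C_1(\rho^2+\|\Delta d\|^2),$$

with $C_1$ independent of $\mu$. Fix $\mu=\max\{\mu_0,C_1/(2\varepsilon)\}$. Then (12) and (13) give $T_K\ge\varepsilon\|d\|^2-\Gamma\rho^2$ for a constant $\Gamma\ge1$. ∎

### C.3 FBF with memory

*Proof of Theorem 3.1.* Here $t_0=e_0=0$, so (7) and Lemma C.2 give $\alpha v_k=e_k-e_{k+1}-d_k$ for all $k\ge0$.

Fix $z\in\mathbb R^m$. Replace $w_k$ by $z$ for all $k\ge N$, and form $d$, $g$ and $e$ from this new sequence. The identity for $\alpha v_k$ is unchanged for $k<N$. Summation by parts gives

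$$\alpha\sum_{k<N}\langle v_k,w_k-z\rangle=\sum_{k\ge0}\langle e_k-e_{k+1}-d_k,w_k-z\rangle=\tfrac12\|z_0-z\|^2-\mathcal E(d,g).$$

By Lemma C.1 it remains to show $\mathcal E(d,g)\ge0$. Put $\ell_k=\frac19(7d_{k+1}-3d_k-2d_{k-1}-d_{k-2})$. With sums over $\mathbb Z$, we claim that

$$\mathcal E(d,g)=\frac14\sum_k\big(\|d_k\|^2-\|g_k\|^2\big)+\frac14\sum_k\|g_k+2\alpha\ell_k\|^2+\frac\alpha9\sum_k\langle F(w_k)-F(w_{k-3}),w_k-w_{k-3}\rangle.$$

The last sum equals $\sum_k\langle g_k,d_{k+2}+2d_{k+1}+3d_k+2d_{k-1}+d_{k-2}\rangle$. The terms involving $g$ therefore add up to $\alpha\sum_k\langle g_k,d_{k+1}+\frac19d_{k+2}\rangle$, which matches $b$. Since $\alpha^2/81=1/252$,

$$\alpha^2\sum_k\|\ell_k\|^2=\frac14\|d\|^2-\frac1{126}\sum_k\langle13d_{k-1}+11d_{k-2}+7d_{k-3},d_k\rangle,$$

which matches $c$. This proves the claim. All three sums are nonnegative, because $F$ is $1$-Lipschitz and monotone.

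The points $w_0,\dots,w_{N-1}$ require only the $N$ values $F(w_{-1}),\dots,F(w_{N-2})$. ∎

### C.4 Safeguarded FBF with memory

*Proof of Theorems B.1 and 3.2.* Take the parameters from Lemma A.2 and Proposition C.3. Every step of either phase has the form $z^+=z-\alpha'v$ with $v\in F(w)+\partial r(w)$. For any point $z'$,

$$2\alpha'\langle v,w-z'\rangle=\|z-z'\|^2-\|z^+-z'\|^2-\big(\|z-w\|^2-\|z^+-w\|^2\big).\tag{14}$$

In phase (a) we have $\alpha'=\frac12$ and $\|z_{k+1}-w_k\|\le\rho_k/2$. So the bracket is at least $\frac34\rho_k^2$, and $\|v_k\|\le3\rho_k$. In particular, phase (b) starts as Proposition C.3 requires.

*Phase (a) has bounded length.* If $\rho_0=0$, it ends at once. Otherwise put $A_k=\|z_k-w_0\|^2+\frac14\sum_{j<k}\rho_j^2$. Monotonicity gives

$$\langle v_k,w_k-w_0\rangle\ge\langle v_0,w_k-w_0\rangle\ge-3\rho_0(\rho_k+\sqrt{A_k}).$$

By (14) with $z'=w_0$,

$$A_{k+1}\le A_k-\tfrac12\rho_k^2+3\rho_0(\rho_k+\sqrt{A_k})\le(\sqrt{A_k}+3\rho_0)^2.$$

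Since $A_0=\rho_0^2$, this yields $\sum_{j\le k}\rho_j^2\le4(3k+4)^2\rho_0^2$. If the stopping test fails through step $k$, the same sum is at least $(1+\frac1{2\Gamma})^k\rho_0^2$. Hence $k\le C$.

*The global inequality.* Number the completed FBF steps and the accepted iterations consecutively by $i$, with step sizes $\alpha_i$. Let $z_0$ be the original starting point and $z_{\rm cur}$ the current one. The stopping rule bounds the loss $\Gamma\rho^2$ in (4) by half of $\sum_j\rho_j^2$ over the preceding phase (a). Summing (14), we obtain at every moment

$$2\sum_i\alpha_i\langle v_i,w_i-z'\rangle+\|z_{\rm cur}-z'\|^2+\frac14\sum_{\text{FBF}}\rho_i^2+\varepsilon\sum_{\text{accepted}}\|d_i\|^2\le\|z_0-z'\|^2.\tag{15}$$

Lemma C.1 now gives $G_B(\bar w_N)\le D^2/(2\sum_i\alpha_i)$.

*Rejections are few.* Take $z'=w^*$ in (15). The first sum is then nonnegative, so the other three terms add up to at most $R^2$. By (8) and $w_{k-1}=z_k-t_k$, all points $w_k$ of a phase (b), including $w_{-1}$ and a rejected point, lie within distance $CR$ of $w^*$.

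Suppose that iteration $K$ is rejected and that $\|d_k\|\le\eta/\Lambda$ for all $k\le K$. Then any $\Lambda$ consecutive segments $[w_{k-1},w_k]$ form a set of diameter at most $\eta$. Integrating $F'$ along them gives (10), which contradicts Proposition C.3.

Thus some $\|d_k\|$ with $k\le K$ exceeds $\eta/\Lambda$. By (8),

$$\rho+\max_{k<K}\|d_k\|\ge\eta/C.$$

Each cycle that ends in a rejection therefore contributes at least $\eta^2/C$ to the last two sums in (15). There are at most $CR^2/\eta^2$ such cycles.

Each cycle spends at most $C$ evaluations outside accepted iterations. Consequently $\sum_i\alpha_i\ge\alpha(N-N_0)$ with $N_0=C(1+R^2/\eta^2)$. ∎

### C.5 Lower bounds

*Proof of Theorem 3.3.* Let $z_0=0$. In case (i), take $\psi$ from Lemma A.1 and $\ell=\lceil\sqrt N\rceil$. In case (ii), take $\psi(\zeta)=(\zeta-\zeta^{-1})/2$ and $\ell=2$.

*The matrix.* Put $n=N+\ell$ and $A=(\psi_{j-i})_{i,j=1}^n$, with $\psi_j=0$ for $j<-1$. Since $\psi$ maps the circle into $H$, Parseval's identity shows that $A$ is monotone and $\|A\|\le1$. If a vector is supported on the first $t-1$ coordinates, its image under $A$ is supported on the first $t$.

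*The witness.* Define

$$\chi(\zeta)=-\frac1\ell\sum_{j=0}^{\ell-1}\zeta^j,\qquad\frac{\chi(\zeta)}{\psi(\zeta)}=\sum_{j\ge0}Z_j\zeta^j,\qquad\xi=(Z_{n-1},\dots,Z_0)^\top.$$

Since $Z_1\ne0$, we have $\xi\ne0$. For $i\ge2$, the entry $(A\xi)_i$ is the coefficient of $\zeta^{n-i}$ in $\chi$. Put $\beta=(A\xi)_1$ and let $\mathbf e_1$ be the first unit vector. Then $A\xi-\beta\mathbf e_1$ vanishes in its first $N$ coordinates and equals $-1/\ell$ in the others.

For a matrix $U$ with orthonormal columns $U_1,\dots,U_n$, set

$$\varrho=\frac D{\|\xi\|},\qquad F(w)=U(AU^\top w-\varrho\beta\mathbf e_1),\qquad z=\varrho U\xi.$$

This operator is monotone and $1$-Lipschitz, and $\|z\|=D$.

In case (i), the space has dimension $3N+2$ and $B$ is the centered ball of radius $D$.

In case (ii), each player's space has dimension $3N+2$. We place the odd columns of $U$ in the $x$-space and the even columns in the $y$-space. Then $UAU^\top$ is skew and exchanges the two spaces, so $F$ comes from a biaffine $\Phi$. For such $\Phi$ the two formulas for $G_B$ agree. Let $B$ be the product of the centered balls whose radii are the norms of the odd and the even part of $\varrho\xi$.

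In both cases let $r$ be the indicator of $B$. The set $B$ does not depend on $U$ and contains $z$. It is compact and convex, so it also contains a solution.

*The rotation.* After the $t$-th query, choose $U_t$ orthogonal to the earlier columns and to all queries so far. Later columns will also be orthogonal to these queries. So $U^\top$ maps the $t$-th query to a vector supported on the first $t-1$ coordinates, and the answer is determined by $U_1,\dots,U_t$.

After the method returns $w$, choose $U_{N+1},\dots,U_n$ orthogonal to the earlier columns, the queries and $w$. The dimensions allow all these choices, and every answer agrees with the final $F$.

Now $\langle F(z),w\rangle=0$, and therefore

$$G_B(w)\ge-\langle F(z),z\rangle=D^2\,\frac{\frac1\ell\sum_{j<\ell}Z_j}{\sum_{j<n}Z_j^2}.\tag{16}$$

*The constants.* In case (ii), $\chi/\psi=\zeta/(1-\zeta)$. The quotient in (16) equals $1/(2(N+1))$.

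In case (i), Lemma A.1 shows that $1/\psi+\tau_1/(1-\zeta)$ is bounded and holomorphic in the disc. Since $\int|\chi|^2=1/\ell$, it follows that

$$Z_j=\tau_1\frac{\min\{j+1,\ell\}}\ell+E_j\qquad\text{with}\qquad\sum_jE_j^2\le\frac{C^2}\ell,$$

where $C$ is absolute. The numerator in (16) is at least $\tau_1/2-C/\ell$. The denominator is at most $(\tau_1\sqrt{N+\ell}+C)^2$. For large $N$ the quotient is thus at least

$$\frac1N\Big(\frac1{2\tau_1}-\frac{C_0}{\sqrt N}\Big),$$

and $1/(2\tau_1)=3\sqrt3/8$. Enlarging $C_0$ covers the finitely many remaining $N$. ∎

*Proof of Corollary 3.4.* The instances of Theorem 3.3 have constant Jacobians and a solution within distance $D$, so they belong to the class. This gives $\liminf NV_N/(LD^2)\ge1/(2\tau_q)$.

Conversely, fix $0<\alpha<\tau_q/L$. In Theorem B.1 we have $R\le D$, and $\eta$ can be chosen from $\omega$ and $\theta L$ alone. Hence one $N_0$ serves the whole class, and $\limsup NV_N\le D^2/(2\alpha)$. Letting $\alpha\uparrow\tau_q/L$ completes the proof. ∎
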